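# Mixing of Approx-IMH and Latent-IMH: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Chen and Biros (2026), a mixing time bound for two independence Metropolis–Hastings (IMH) samplers with a strongly log-concave target. The bound is logarithmic in the accuracy $\epsilon$ and is stated for all $\epsilon\in(0,1)$. In that generality it is false, and we give a counterexample for each sampler. Under weaker hypotheses we prove a corrected bound for all $\epsilon$, with an asymptotically sharp exponent. It implies the original inequality, with the original constants and in every dimension, whenever $\epsilon\ge10^{-22000}$. The proof uses one coupling, one application of the Prékopa–Leindler inequality, and one change of variables.

## 1 INTRODUCTION

A Bayesian linear inverse problem asks for samples of an unknown $x\in\mathbb R^d$ given data $y=\mathbf Ax+e$. When $\mathbf A$ is expensive, one can propose samples using a cheaper operator and correct them with an IMH step. Chen and Biros (2026) study two such samplers, Approx-IMH and Latent-IMH. Their Theorem 4.3 states that both mix in $O(\log(2\beta/\epsilon))$ steps if the posterior is strongly log-concave, the proposal is $\beta$-warm, and the log-weight has a small Lipschitz constant on a large ball.

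Their proof checks the hypotheses of a mixing bound of Grenioux et al. (2023), which rests on the $s$-conductance theory of Lovász and Simonovits (1993). It also imports an isoperimetric inequality and a tail estimate. We argue directly, from two observations: (1) chains that share their random numbers merge quickly unless one starts at a point of large weight; (2) a Lipschitz log-weight is rarely large under a strongly log-concave target.

The first observation is well known. The coupling appears in Liu (1996) and Roberts and Rosenthal (2011). Deligiannidis et al. (2024) analyze it for unbounded weights, and also use the initial state of one chain as the first proposal of the other. The closest results to our Lemma A.1 are the warm-start bound of Daeijavad and Asoodeh (2026), which has the same form with an extra warmness factor, and the bounds of Brown (2026) for ergodic averages. Brown also uses the counting argument behind our Lemma B.1. That unbounded weights rule out geometric ergodicity goes back to Mengersen and Tweedie (1996).

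For the second observation we use the Prékopa–Leindler argument of Maurey (1991) and Bobkov and Ledoux (2000). The resulting Lemma A.2 is a local version of a Rényi divergence bound known in differential privacy (Geumlek et al., 2017; Gopi et al., 2022). What we add is the combination of these ideas and the counterexamples.

**This note has three results.** ➊ We give a short proof of a mixing bound valid for every $\epsilon$ and every Lipschitz constant (Theorem 3.4). ➋ We deduce the inequality of Chen and Biros for $\epsilon\ge10^{-22000}$ (Corollary 3.5). ➌ We show that their inequality fails at a smaller $\epsilon$, so the unrestricted statement has no proof, and that our exponent is sharp (Section 4).

## 2 PROBLEM SETTING AND METHODS

### 2.1 Problem setting

Let $p$ be the prior density and $q$ the noise density. Write $\mathbf A=\mathbf O\mathbf F$, where $\mathbf O$ is the observation operator and $\mathbf F$ is invertible, and let $\widetilde{\mathbf F}$ be an invertible approximation of $\mathbf F$. For fixed $y$, the posterior and the proposals of Approx-IMH and Latent-IMH are
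$$\pi(x)\propto q(y-\mathbf Ax)\,p(x),\qquad \pi_a(x)\propto q(y-\mathbf O\widetilde{\mathbf F}x)\,p(x),\qquad \pi_l(x)\propto q(y-\mathbf Ax)\,p(\widetilde{\mathbf F}^{-1}\mathbf Fx).$$
Our upper bound does not use this structure. We therefore work with an arbitrary positive proposal density $g$ and its log-weight $w=\log(\pi/g)$. A density and its measure share the same symbol.

### 2.2 Independence Metropolis–Hastings

An IMH update draws $Z\sim g$ and $U\sim\mathrm{Unif}(0,1)$ independently. It moves from $x$ to $Z$ if
$$U\le e^{w(Z)-w(x)},\tag{1}$$
and otherwise stays at $x$. The resulting kernel $P$ preserves $\pi$. As in Chen and Biros (2026), the chain starts from $g$, and
$$\tau(\epsilon)=\inf\{n:\|gP^n-\pi\|_{\rm TV}\le\epsilon\}.$$
We write $w_a,\tau^a$ when $g=\pi_a$, and $w_l,\tau^l$ when $g=\pi_l$.

## 3 MIXING TIME OF APPROX-IMH AND LATENT-IMH

In this section we recall the original statement and then give our bound. The proofs are in Appendix A.

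**Assumption 3.1.** The function $-\log\pi$ is $m$-strongly convex on $\mathbb R^d$, with $m>0$. Its minimizer is $x^*$.

For $s\in(0,1)$ put
$$r(s)=2+2\max\Big\{\Big(\frac{\log(1/s)}d\Big)^{1/4},\Big(\frac{\log(1/s)}d\Big)^{1/2}\Big\}.$$
Given $\epsilon\in(0,1)$ and $\beta\ge1$, define
$$R_0=\sqrt{\frac dm}\;r\Big(\frac{\epsilon}{17\beta}\Big),\qquad R_1=\sqrt{\frac dm}\;r\Big(\frac{\epsilon}{272\beta}\Big).$$

**Assumption 3.2.** The proposal is $\beta$-warm, meaning $g(E)\le\beta\pi(E)$ for all Borel sets $E$, and $w$ is $C$-Lipschitz on $\mathsf{Ball}(x^*,R_0)$. We set $\kappa=C/\sqrt m$.

The original statement uses the modes $x_a^*,x_l^*$ of the two proposals and the radii
$$R_a=\max\big(R_0,\;R_1+\|x^*-x_a^*\|\big),\qquad R_l=\max\Big(R_0,\;\frac{R_1}{\sigma_{\min}(\widetilde{\mathbf F}^{-1}\mathbf F)}+\|x^*-x_l^*\|\Big).$$

**Claim 3.3** (Chen and Biros, 2026, Theorem 4.3). *Let $\epsilon\in(0,1)$ and let Assumption 3.1 hold. For both $j=a$ and $j=l$, suppose that $\pi_j$ is $\beta$-warm and that $w_j$ is locally Lipschitz, with constant $C_j\le(\log2)\sqrt m/32$ on $\mathsf{Ball}(x^*,R_j)$. Then*
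$$\tau^j(\epsilon)\le128\log\Big(\frac{2\beta}\epsilon\Big)\max\Big(1,\frac{128^2C_j^2}{(\log2)^2m}\Big),\qquad j=a,l.\tag{2}$$

Here we read the source's "$-\log^{c}(s)$" as $(\log(1/s))^c$, and its "$\log2\sqrt m$" as $(\log2)\sqrt m$, in agreement with the denominator in (2).

Since $R_j\ge R_0$, the hypotheses of Claim 3.3 imply Assumption 3.2 for $g=\pi_j$ and $C=C_j$. The next theorem therefore covers both samplers.

**Theorem 3.4.** *Let $\epsilon\in(0,1)$. Under Assumptions 3.1 and 3.2,*
$$\tau(\epsilon)\le2\log\Big(\frac2\epsilon\Big)\exp\Big(\frac{\kappa^2}2+\kappa\sqrt{2\log(4/\epsilon)}\Big).\tag{3}$$

**Corollary 3.5.** *Under the hypotheses of Claim 3.3, inequality (2) holds whenever $\epsilon\ge10^{-22000}$. It also holds for any $\epsilon\in(0,1)$ such that $C_j\sqrt{2\log(4/\epsilon)}\le4\sqrt m$.*

**Remark.** Theorem 3.4 does not require $\kappa$ to be small or $g$ to be log-concave. The parameters $d$ and $\beta$ enter only through $R_0$. At $\epsilon=10^{-6}$ and $\kappa\le(\log2)/32$, it gives at most 32 steps, while the right side of (2) exceeds 1800.

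## 4 CLAIMED VS. ACTUAL MIXING TIME

We now show that some restriction in Corollary 3.5 is necessary. The chain can only occupy points that have been proposed, and the hypotheses allow a set of target mass $2\epsilon$ to be proposed very rarely. The proofs are in Appendix B.

**Proposition 4.1.** *Let $\epsilon=e^{-10^8}$, $\beta=2$ and $m=1$. There is a problem satisfying every hypothesis of Claim 3.3 with $\tau^l(\epsilon)>10^{21}$, and another with $\tau^a(\epsilon)>10^{21}$. In both, the right side of (2) is below $10^{12}$. The first has a Gaussian prior, Gaussian noise and diagonal operators.*

**Proposition 4.2.** *Fix $\kappa>0$, and let $\pi=\mathcal N(0,1)$ and $g(x)\propto e^{-\kappa|x|}\pi(x)$. Assumptions 3.1 and 3.2 hold for every $\epsilon$ with $m=1$, $C=\kappa$ and $\beta=e^\kappa$, and*
$$\log\tau(\epsilon)=(1+o(1))\,\kappa\sqrt{2\log(1/\epsilon)}\qquad(\epsilon\to0).$$

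Thus the exponent in (3) is sharp to leading order. Assumptions 3.1 and 3.2 give no bound polynomial in $\log(1/\epsilon)$, however small the fixed $\kappa>0$ is.

**Source of the discrepancy.** Assumption C.2 of Chen and Biros (2026) contains a number $\Delta$ that bounds the acceptance probability from below on a set of likely pairs. It may be arbitrarily small, yet it is absent from the imported mixing bound, their Proposition C.3. The exponential factor in (3) accounts for these small acceptance probabilities. Theorem 4.3 of Grenioux et al. (2023) also fails for small $\epsilon$; see the end of Appendix B.

## 5 CONCLUSIONS

The mixing time of both samplers is controlled by one quantile of the weight under the target, and the Prékopa–Leindler inequality bounds that quantile. This replaces the conductance and isoperimetry arguments and treats the two samplers at once.

**Limitations.** We do not prove Claim 3.3 for all $\epsilon$, because it is false. We have not located the exact accuracy, between $e^{-10^8}$ and $10^{-22000}$, at which it first fails. The counterexamples concern accuracies far beyond practical use and do not bear on the experiments of Chen and Biros. We do not address their KL estimates or the diagonal scalings in their Theorem 4.4.

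# APPENDIX

## APPENDIX OUTLINE

Appendix A proves the upper bounds and Appendix B the lower bounds. The only result we import is the following classical inequality; see, for example, Bobkov and Ledoux (2000, (1.1)).

**Prékopa–Leindler inequality.** *Let $\theta\in(0,1)$, and let $f_1,f_2,f_3\ge0$ be measurable functions on $\mathbb R^d$ with $f_1(x)^\theta f_2(z)^{1-\theta}\le f_3(\theta x+(1-\theta)z)$ for all $x,z$. Then $(\int f_1)^\theta(\int f_2)^{1-\theta}\le\int f_3$.*

## A PROOFS OF SECTION 3

### A.1 Supporting lemmas

**Lemma A.1.** *Let $\lambda\in\mathbb R$ and $\delta=\pi(w>\lambda)$. For all $n\ge0$,*
$$\|gP^n-\pi\|_{\rm TV}\le\delta+\exp\big(-(n+1)(1-\delta)e^{-\lambda}\big).$$

*Proof.* Take independent pairs $(Z_k,U_k)_{k\ge0}$ as in (1), and an independent $Y_{-1}\sim\pi$. Update $Y$ with the pairs $k\ge0$. Set $X_0=Z_0$ and update $X$ with the pairs $k\ge1$. Then $X_n\sim gP^n$ and $Y_n\sim\pi$.

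Let $T$ be the first $k\ge0$ with $U_k\le e^{w(Z_k)-\lambda}$. These trials are independent, and each succeeds with probability at least
$$\int_{\{w\le\lambda\}}e^{w-\lambda}g=(1-\delta)e^{-\lambda}.$$
For $k<T$ we have $w(Z_k)<\lambda$, because $U_k<1$. So if $w(Y_{-1})\le\lambda$, both chains stay in $\{w\le\lambda\}$ before time $T$. By (1), and by $X_0=Z_0$ when $T=0$, we then have $X_T=Y_T=Z_T$, and the chains agree from then on. Hence
$$\|gP^n-\pi\|_{\rm TV}\le\mathbb P(X_n\ne Y_n)\le\delta+\mathbb P(T>n),$$
and $T>n$ requires $n+1$ failed trials. ∎

**Lemma A.2.** *Let Assumption 3.1 hold, and let $w$ be $\kappa\sqrt m$-Lipschitz on a ball $B$. For all $s>0$,*
$$g(B)^s\int_Be^{sw}\pi\le e^{s(s+1)\kappa^2/2}.$$

*Proof.* Put $\theta=s/(s+1)$, so that $s(1-\theta)=\theta$. Let $f_1=e^{-w}\pi\mathbf 1_B=g\mathbf 1_B$ and $f_2=e^{sw}\pi\mathbf 1_B$. For $x,z\in B$ and $t=\sqrt m\,\|x-z\|$, the Lipschitz bound and strong convexity give
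$$f_1(x)^\theta f_2(z)^{1-\theta}=e^{\theta(w(z)-w(x))}\,\pi(x)^\theta\pi(z)^{1-\theta}\le e^{\theta\kappa t-\theta(1-\theta)t^2/2}\,\pi(\theta x+(1-\theta)z).$$
The last exponent is largest at $t=\kappa/(1-\theta)$, where it equals $s\kappa^2/2$. If $x$ or $z$ lies outside $B$, the left side vanishes. The Prékopa–Leindler inequality with $f_3=e^{s\kappa^2/2}\pi$ therefore yields
$$g(B)^\theta\Big(\int_Be^{sw}\pi\Big)^{1-\theta}\le e^{s\kappa^2/2}.$$
Raise both sides to the power $s+1$. ∎

The last lemma is a standard tail estimate (compare Dwivedi et al., 2019, Lemma 1). We include a proof.

**Lemma A.3.** *Under Assumption 3.1, $\pi(\|x-x^*\|\ge R)\le2^{d/2}e^{-mR^2/4}$ for all $R>0$.*

*Proof.* Translate so that $x^*=0$. The function $\phi(x)=-\log\pi(x)-m\|x\|^2/2$ is convex. It is minimal at $0$, since for $0<t\le1$,
$$\phi(x)-\phi(0)\ge\frac{\phi(tx)-\phi(0)}t\ge-\frac{mt\|x\|^2}2,$$
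and we may let $t\to0$. By convexity $\phi(x/\sqrt2)\le\phi(x)$, that is, $e^{m\|x\|^2/4}\pi(x)\le\pi(x/\sqrt2)$. The right side integrates to $2^{d/2}$, and Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 3.4

We may assume $\kappa>0$, since any larger Lipschitz constant is also valid and (3) is continuous in $\kappa$.

Let $B=\mathsf{Ball}(x^*,R_0)$. The definition of $r$ gives $mR_0^2/4\ge d+\log(17\beta/\epsilon)$. So $\pi(B^c)\le\epsilon/(17\beta)$ by Lemma A.3, and $g(B)\ge16/17$ by warmness. Set
$$u=\sqrt{2\log(4/\epsilon)},\qquad M=e^{\kappa^2/2+\kappa u},\qquad e^\lambda=\tfrac{17}{16}M.$$
Markov's inequality and Lemma A.2 with $s=u/\kappa$ give
$$\pi(B\cap\{w>\lambda\})\le M^{-s}e^{s(s+1)\kappa^2/2}=e^{-s\kappa u+s^2\kappa^2/2}=e^{-u^2/2}=\frac\epsilon4.$$
Hence $\delta=\pi(w>\lambda)\le\epsilon/4+\epsilon/17<\epsilon/3$, and
$$(1-\delta)e^{-\lambda}\ge\frac23\cdot\frac{16}{17M}>\frac1{2M}.$$
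For $n=\lfloor2M\log(2/\epsilon)\rfloor$, Lemma A.1 now gives $\|gP^n-\pi\|_{\rm TV}\le\epsilon/3+\epsilon/2<\epsilon$. ∎

### A.3 Proof of Corollary 3.5

Apply Theorem 3.4 with $g=\pi_j$ and $C=C_j$, and keep $u$ and $M$ as above. Put $v=128\kappa/\log2$, so that $0\le v\le4$. Since $\beta\ge1$, it suffices to show $M\le64\max(1,v^2)$.

If $\epsilon\ge10^{-22000}$, then $u<319$, so $M\le e^{320\kappa}=2^{5v/2}$. For $v\le2$ this is at most $32$. On $[2,4]$ the ratio $2^{5v/2}/v^2$ is increasing, and it equals $64$ at $v=4$.

If instead $\kappa u\le4$, then $M\le e^{4.001}<64$. ∎

## B PROOFS OF SECTION 4

### B.1 Supporting lemma

**Lemma B.1.** *If $\pi(E)\ge2\epsilon$ and $g\le\eta\pi$ on $E$, then $\tau(\epsilon)\ge\frac1{2\eta}-1$.*

*Proof.* The state $X_n$ is one of $Z_0,\dots,Z_n$, so $gP^n(E)\le(n+1)g(E)\le(n+1)\eta\,\pi(E)$. If $(n+1)\eta<1/2$, then $\pi(E)-gP^n(E)>\pi(E)/2\ge\epsilon$. ∎

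### B.2 Proof of Proposition 4.1

Let $y=0$ and $\gamma=10^{-6}$. In both examples $d\le2$, $m=1$, and all modes are at $0$. Therefore
$$R_a=R_1=2\sqrt d+2\sqrt{10^8+\log544}<20003,\qquad \gamma R_1<0.021<\frac{\log2}{32}.\tag{4}$$

**1. Latent-IMH.** Take $d=2$, $\mathbf O=[1\ \ 0]$, $\mathbf F=\mathbf I$, $\widetilde{\mathbf F}=\mathrm{diag}(1,(1+\gamma)^{-1/2})$, $p=\mathcal N(0,\mathbf I)$ and $q=\mathcal N(0,1)$. Then
$$\pi=\pi_a=\mathcal N\big(0,\mathrm{diag}(\tfrac12,1)\big),\qquad\frac{\pi_l(x)}{\pi(x)}=\sqrt{1+\gamma}\;e^{-\gamma x_2^2/2}.$$
So $m=1$, both proposals are $2$-warm, and $C_a=0$. Since $\sigma_{\min}(\widetilde{\mathbf F}^{-1}\mathbf F)=1$, we have $R_l=R_1$ and may take $C_l=\gamma R_1$. By (4), all hypotheses of Claim 3.3 hold.

On $E=\{10^4\le x_2\le10^4+1\}$ we have $\pi_l\le2e^{-50}\pi$. Also $\pi(E)\ge\frac13e^{-10001^2/2}>2\epsilon$.

**2. Approx-IMH.** Take $d=1$, $\mathbf O=\mathbf F=1$, $\widetilde{\mathbf F}=\alpha=\sqrt{1+4\gamma/5}$, $p(x)\propto(1+x^2)^{-1}$ and $q=\mathcal N(0,4/5)$. Then $\pi(x)\propto e^{-5x^2/8}/(1+x^2)$, and $m=1$ because
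$$(-\log\pi)''(x)=\frac54+\frac{2(1-x^2)}{(1+x^2)^2}=1+\frac{(x^2-3)^2}{4(1+x^2)^2}.$$
From $p(x)\le p(x/\alpha)\le\alpha^2p(x)$ we get $\pi_l\le\alpha^2\pi$. We also get
$$\int q(\alpha x)p(x)\,dx=\frac1\alpha\int q(x)p(x/\alpha)\,dx\ge\frac1\alpha\int q(x)p(x)\,dx.$$
Since $q(\alpha x)=e^{-\gamma x^2/2}q(x)$, this gives $\pi_a\le\alpha e^{-\gamma x^2/2}\pi$. Both proposals are thus $2$-warm. Moreover,
$$w_a'(x)=\gamma x,\qquad|w_l'(x)|=\frac{2|x|(\alpha^2-1)}{(1+x^2)(\alpha^2+x^2)}\le\gamma.$$
We may take $C_a=\gamma R_1$ and $C_l=\gamma$, so all hypotheses of Claim 3.3 hold by (4).

On $E=[10^4,10^4+1]$ we have $\pi_a\le2e^{-50}\pi$. Since $\int(1+x^2)^{-1}dx<4$,
$$\pi(E)\ge\frac{e^{-5\cdot10001^2/8}}{4(1+10001^2)}>2\epsilon.$$

In each example, Lemma B.1 bounds the mixing time below by $e^{50}/4-1>10^{21}$. The right side of (2) is at most $128\cdot16\cdot(10^8+\log4)<10^{12}$. ∎

### B.3 Proof of Proposition 4.2

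Here $w(x)=\kappa|x|+\text{const}$, which is $\kappa$-Lipschitz on $\mathbb R$. Jensen's inequality gives $\int e^{-\kappa|x|}\pi\ge e^{-\kappa}$, so $g\le e^{\kappa(1-|x|)}\pi$. In particular $g$ is $e^\kappa$-warm.

For $\epsilon<1/2$, choose $t$ with $\pi(|x|\ge t)=2\epsilon$. Then $t=(1+o(1))\sqrt{2\log(1/\epsilon)}$, and Lemma B.1 gives $\tau(\epsilon)\ge\frac12e^{\kappa(t-1)}-1$. Theorem 3.4 gives the matching upper bound. ∎

**Remark.** Theorem 4.3 of Grenioux et al. (2023) asserts the bound (2) for a centered Gaussian proposal, a target with mode $0$, and any warm start. Take $g=\mathcal N(0,1)$ and
$$\pi(x)=c^{-1}e^{\sqrt{1+x^2}/100}\,g(x),$$
where $c$ normalizes $\pi$. Then $m=0.99$, $w$ is $0.01$-Lipschitz on all of $\mathbb R$, and $g\le c\,e^{-|x|/100}\pi$. So the hypotheses of that theorem hold for every $\epsilon$, with initial law $g$ and $\beta=c$.

For small $\epsilon$, choose $t$ with $g(|x|\ge t)=2c\epsilon$, so that $\pi(|x|\ge t)\ge2\epsilon$. Lemma B.1 gives $\tau(\epsilon)\ge e^{t/100}/(2c)-1$ with $t\sim\sqrt{2\log(1/\epsilon)}$. This is not $O(\log(1/\epsilon))$.
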